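# 'Ideal learning' of grammatical rules: Overgeneralization grows only logarithmically with the size of the source

Claude

*Autonomous unpublished manuscript*

## Abstract

Chater and Vitányi (2007) proved that a learner who predicts with the universal distribution makes $O(K(\mu))$ expected overgeneralization errors on an infinite corpus, where $K(\mu)$ is the complexity of the whole process that produces the corpus. We show that, if this process is a $k$-bit program running within a fixed computable time bound, the same learner makes only $O(K(G)\log k)$ such errors. Here $K(G)$ is the complexity of the grammar, or of the single rule at issue. We also show that $\min\{k,K(G)\log k\}$ is the exact worst-case order for polynomial-time sources. Without a time bound, linear dependence on $K(\mu)$ is unavoidable even for a fixed finite-state rule. The upper bound follows from a more general inequality, which allows uncomputable sources and infinite vocabularies.

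*Keywords:* Learnability; Positive evidence; Overgeneralization; Solomonoff induction; Kolmogorov complexity

## 1. Introduction

Children learn which sentences their language forbids, although they are seldom told. How much can a learner discover about such restrictions just by listening? Chater and Vitányi (2007) studied this question for an ideal learner that favors simple explanations. Building on Solomonoff (1978), they proved an Overgeneralization Theorem: if the corpus comes from a computable source $\mu$, the expected total probability given to ungrammatical continuations is at most a constant times the Kolmogorov complexity $K(\mu)$.

But $K(\mu)$ counts everything that affects what people say, including their habits and their knowledge of the world. A grammatical restriction may take a few hundred bits to state, while a model of the speakers takes billions. Must the learner pay for the second in order to acquire the first?

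Work on the prediction of selected bits gives a partial answer. Lattimore, Hutter, and Gavane (2011) showed that the normalized universal predictor eventually respects any decidable rule that a binary text obeys. They asked whether its total error is bounded in terms of the rule alone. Bauwens and Kuznetsov (2026), adapting a construction of Andreev and Kumok (2014), showed that the total can be infinite. For a rule decided by a $g$-bit program, they bounded the total over $n$ symbols by $O(g^2 2^g\log^2 n\,(\log\log n)^2)$. They also showed that the *squared* errors have a finite sum. For that sum, a bound linear in the complexity of the rule appears in Milovanov's formal library, as reported by Hou (2026). None of these results gives a finite bound on the expected number of errors over an infinite corpus. Kusum (2026) obtains bounds that depend only on the rule, but for a different learner, equipped with a reflective oracle.

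We keep the learner and the error measure of Chater and Vitányi, and reduce the dependence on the size of the source from linear to logarithmic. This requires a decidable grammar and a computable bound on the time that speakers take to produce their words. We prove that the resulting bound is optimal up to a constant factor, and that the time bound cannot be dropped. As in the original theorem, the learner is uncomputable.

The next section, *Ideal learning of a rule by simplicity*, gives the definitions. *The logarithmic overgeneralization theorem* proves the upper bound, and *The limits of ideal learning* gives the matching lower bound. *The poverty of the stimulus, rule by rule* discusses consequences. The longer arguments are in the Appendices.

## 2. Ideal learning of a rule by simplicity

### 2.1. The linguistic input

Let $V$ be a finite or countably infinite vocabulary, effectively numbered. For strings of words, $l(x)$ is the length of $x$, $x\sqsubseteq y$ means that $x$ is a prefix of $y$, and $x\sqsubset y$ means that it is a proper prefix. The set of infinite sequences beginning with $x$ is $[x]$.

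A *source* is a probability measure $\mu$ on infinite sequences, and $\mu(x)$ abbreviates $\mu([x])$. A *grammar* is a nonempty decidable set $G$ of strings, closed under taking prefixes. The source *obeys* $G$ if $\mu(x)=0$ for all $x\notin G$. Notice that $G$ may express just one rule and permit everything else.

An *effective family* is a collection of sources $\mu_p$, indexed by binary programs $p$, such that one algorithm computes $\mu_p(x)$ to any required precision from $p$ and $x$. Our main example is the *polynomial-time family*. Here $p$ specifies a monotone machine, a data string, and an exponent $d$. The machine reads its data and fair coin flips, and must write its $j$th word within $(l(p)+j)^d$ steps. If it misses a deadline, or $p$ is malformed, a fixed word is repeated from then on. We can compute $\mu_p(x)$ by trying all the relevant coin flips. Any other computable time bound gives an effective family in the same way.

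### 2.2. The learning method

A *semimeasure* is a function $\nu$ from strings to $[0,1]$ with $\sum_{w\in V}\nu(xw)\le\nu(x)$. It is *enumerable* if it can be computably approximated from below. We write $K(G)$, $K(\mu)$ and $K(\nu)$ for the lengths of shortest self-delimiting programs that decide $G$, compute $\mu$, and enumerate $\nu$. These lengths are at least 1.

The learner uses any fixed universal enumerable semimeasure $\lambda$. We need two standard facts (Li & Vitányi, 1997, Chapter 4). First, for every enumerable semimeasure $\nu$,

$$\lambda(x)\ge 2^{-K(\nu)-c}\,\nu(x).\tag{1}$$

Second, $\lambda$ is the limit of a computable sequence $\lambda_0\le\lambda_1\le\cdots$ of rational semimeasures, each given by a finite table and zero elsewhere. We call $\lambda_s$ the approximation at *stage* $s$.

The letter $c$ denotes positive constants, which may differ between formulas. They depend only on $V$, $\lambda$, the programming language and, where one is mentioned, the effective family.

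After hearing $x$, the learner predicts the word $w$ with probability $\lambda(xw)/\lambda^+(x)$, where $\lambda^+(x)=\sum_w\lambda(xw)$. Chater and Vitányi divide by $\lambda(x)$, which can only make the errors smaller. We prove our upper bounds for the first convention and our lower bound for the second, so all the results hold for both.

### 2.3. Measuring overgeneralization

Put $u(x)=\sum_{w:\,xw\notin G}\lambda(xw)$ for $x\in G$, and $u(x)=0$ otherwise. The probability of an ungrammatical guess after $x$, and its total along a text $y$, are

$$\Delta(x)=\frac{u(x)}{\lambda^+(x)},\qquad A(y)=\sum_{x\sqsubset y}\Delta(x).$$

The expected error on the $j$th word is $\langle\Delta_j\rangle=\sum_{l(x)=j-1}\mu(x)\Delta(x)$. Thus $\sum_{j\le n}\langle\Delta_j\rangle=\sum_{l(y)=n}\mu(y)A(y)$.

In this notation, a form of the original theorem says that, for computable $\mu$ obeying $G$,

$$\sum_{j=1}^\infty\langle\Delta_j\rangle\le(K(\mu)+c)\ln2.\tag{2}$$

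To check it under our convention, divide the predictions of grammatical words by $1-\Delta(x)$. They still sum to at most 1. Since $e^{\Delta}\le1/(1-\Delta)$ and $\lambda^+\le\lambda$, multiplying along each text gives $\sum_{y\in G,\,l(y)=n}\lambda(y)e^{A(y)}\le1$. Now (1) and Jensen's inequality give (2).

## 3. The logarithmic overgeneralization theorem

Our main result is the following.

**Logarithmic overgeneralization theorem.** *Fix an effective family. If $\mu_p$ obeys $G$ and $l(p)\le k$, where $k\ge2$, then*

$$\sum_{j=1}^\infty\langle\Delta_j\rangle\le c\,\min\{k,\;K(G)\ln k\}.\tag{3}$$

We derive it from a statement about arbitrary sources. A *reference model* is a computable source $\xi$ with $\xi(x)>0$ for all $x$. It need not obey $G$, and it is used only in the analysis. Its redundancy over $n$ words is

$$D_n(\mu\|\xi)=\sum_{l(y)=n}\mu(y)\ln\frac{\mu(y)}{\xi(y)}.$$

**Redundancy theorem.** *Let $\mu$ be any source, computable or not, that obeys $G$. Let $\xi$ be a reference model, and put $\kappa=K(G)+K(\xi)$. For every $n$,*

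$$\sum_{j=1}^n\langle\Delta_j\rangle\le c\,\kappa\,\Big[K(\xi)+\ln\big(\kappa+D_n(\mu\|\xi)\big)\Big].\tag{4}$$

To obtain (3), fix any reference model $\xi_0$ and take

$$\xi=\tfrac12\xi_0+\sum_p2^{-2l(p)-2}\mu_p.$$

Then $K(\xi)$ is a constant, and $D_n(\mu_p\|\xi)\le(2k+2)\ln2$ for every $n$. If $K(G)\le k$, (4) gives the bound $cK(G)\ln k$. Also, $K(\mu_p)\le2k+c$, so (2) always gives the bound $ck$. The latter suffices when $K(G)>k$, and (3) follows.

Why should (4) hold? A rival to $\lambda$ could collect the probability that $\lambda$ wastes on ungrammatical words and return it to the grammatical ones. The rival would gain a factor of about $e^{A(y)}$, whereas (1) limits what a simple rival can gain. The obstacle, studied by Andreev and Kumok (2014) and by Bauwens and Kuznetsov (2026), is that this rival need not be enumerable. The ratios of values of $\lambda_s$ rise and fall as $s$ increases.

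Like Bauwens and Kuznetsov, we spread the rival's resources over several scales. The new ingredient is a clock that measures position in the text by the waste accumulated so far. With this clock, the number of scales needed no longer depends on the number of words.

The proof has four steps. The first sets up the clock and a smoothed error total $B(y)$. The second bounds $B(y)$ on every text. The third converts this into a bound on $A(y)$, and the fourth takes expectations.

*Step 1: To express the errors as an integral.* Define

$$f(x)=\frac{u(x)}{\xi(x)},\qquad r(x)=\frac{\lambda^+(x)}{\xi(x)},\qquad T(y)=1+\sum_{x\sqsubset y}f(x).$$

The clock is $T$. Given $y$ and $1\le t<T(y)$, let $x(t)$ be the unique $x\sqsubset y$ with $T(x)\le t<T(x)+f(x)$. Since $\Delta=f/r$,

$$A(y)=\int_1^{T(y)}\frac{dt}{r(x(t))}.\tag{5}$$

Let $c_1\ge2$ be an integer constant, to be fixed in Step 3. Put

$$Q=c_1\kappa\,2^{K(\xi)},\qquad v(t)=1+\ln t,\qquad W(t)=(Qv(t))^3.$$

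Let $\pi_t$ be the probability distribution on $[t/W(t),\,tW(t)]$ with density $1/(2\rho\ln W(t))$ at $\rho$. Writing $(\cdot)_+$ for the positive part, define

$$\varphi(t,r)=\int\frac{\mathbf 1[r\le\rho]}{\rho}\,\pi_t(d\rho)=\frac1{2\ln W(t)}\left(\frac1{\max\{r,\,t/W(t)\}}-\frac1{tW(t)}\right)_+.\tag{6}$$

This function is computable and continuous for $t\ge1$ and $r\ge0$. It satisfies

$$\frac1r\le2\ln W(t)\,\varphi(t,r)+\frac1{tW(t)}\qquad\text{whenever } r\ge\frac t{W(t)}.\tag{7}$$

The smoothed total is

$$B(y)=\int_1^{T(y)}\varphi\big(t,r(x(t))\big)\,dt=\sum_{x\sqsubset y}\int_{T(x)}^{T(x)+f(x)}\varphi(t,r(x))\,dt.$$

Replacing $\lambda$ by $\lambda_s$ defines $\lambda_s^+,u_s,f_s,r_s,T_s$ and $B_s$. The first five are nondecreasing in $s$ and converge to their unsubscripted versions. By the last formula, $B_s(y)$ is uniformly computable and converges to $B(y)$.

*Step 2: To prove that, for every $y$,*

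$$B(y)\le\beta:=c_2(\kappa+\ln c_1),\tag{8}$$

*where $c_2\ge1$ does not depend on $c_1$.*

We use the following lemma, proved in Appendix A. Its point is that each text may be evaluated at a different stage.

**Maximal lemma.** *For every finite prefix-free set $Y$ and every choice of stages $s(y)$,*

$$\sum_{y\in Y}\lambda_{s(y)}(y)\exp\big(B_{s(y)}(y)/2\big)\le2.\tag{9}$$

Let $\nu(x)$ be half the supremum of the left side of (9), over all finite prefix-free sets of strings $y\sqsupseteq x$ and all choices of stages. By the lemma, $\nu\le1$. Sets chosen for different one-word extensions of $x$ can be united, so $\sum_w\nu(xw)\le\nu(x)$. Thus $\nu$ is a semimeasure.

As a supremum of a computable list of reals, $\nu(x)$ is enumerable from $c_1$ and shortest programs for $G$ and $\xi$. These data also determine $Q$. Hence $K(\nu)\le\kappa+2\log_2c_1+c$.

Taking $Y=\{y\}$ and letting $s\to\infty$ gives $\nu(y)\ge\frac12\lambda(y)e^{B(y)/2}$. By (1), therefore,

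$$\lambda(y)\ge2^{-K(\nu)-c-1}\lambda(y)e^{B(y)/2}.$$

Cancelling $\lambda(y)>0$ proves (8).

*Step 3: To prove that, for every $y$,*

$$A(y)\le1+6\beta\ln\big(Q\,(1+\ln T(y))\big).\tag{10}$$

To apply (7), we must show that $r$ never falls far behind the clock. The next lemma, proved in Appendix B, says that $r$ keeps much of any value it has once reached.

**Savings lemma.** *There is a constant $c_3$ such that the following holds with $C=c_32^{K(\xi)}$. If $z\sqsubseteq x$ and $1\le R\le\max\{1,r(z)\}$, then $r(x)\ge R/(C\,v(R)^2)$.*

Fix $c_1$ so large that $c_1^2>4c_2c_3(1+\ln c_1)$. Then

$$4C\beta<Q^2.\tag{11}$$

Fix $y$, and put $F(t)=\int_1^t dt'/r(x(t'))$ for $1\le t\le T(y)$. We claim that throughout this interval

$$C\,(1+F(t))<Q^3v(t).\tag{12}$$

This is true at $t=1$. Suppose that it holds for all $t<t^*$, where $1<t^*\le T(y)$.

For such a $t$, choose $z$ among the strings $x(t')$, $t'\le t$, to maximize $r(z)$. Then $t-1\le r(z)F(t)$. It follows that $R=\max\{1,\,t/(1+F(t))\}$ is at most $\max\{1,r(z)\}$. Also $R\le t$. The savings lemma and (12) give

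$$r(x(t))\ge\frac{t}{C(1+F(t))\,v(t)^2}\ge\frac t{W(t)}.$$

We may therefore integrate (7) up to $t^*$. Since $W$ is increasing and $\int_1^\infty dt/(tW(t))=1/(2Q^3)$, (8) yields

$$F(t^*)\le6\beta\ln(Qv(t^*))+1.\tag{13}$$

Using $\ln a\le a/2$, then $\beta Q\ge2$, and then (11), we find

$$C(1+F(t^*))\le C\big(2+3\beta Qv(t^*)\big)\le4C\beta Qv(t^*)<Q^3v(t^*).$$

So (12) holds at $t^*$ too. Its two sides are continuous and it has no first point of failure, so it holds everywhere. Now (13) with $t^*=T(y)$, together with (5), proves (10). If $T(y)=1$, then $A(y)=0$ and (10) is immediate.

*Step 4: To average over the source.* The strings $xw$ with $x\in G$ and $xw\notin G$ form a prefix-free set. Hence $\sum_xu(x)\le1$, and

$$\sum_{l(y)=n}\xi(y)T(y)=1+\sum_{l(x)<n}u(x)\le2.$$

We may assume that $D_n(\mu\|\xi)$ is finite. Summing over strings of length $n$ with $\mu(y)>0$, Jensen's inequality gives

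$$\sum_y\mu(y)\ln T(y)=D_n(\mu\|\xi)+\sum_y\mu(y)\ln\frac{\xi(y)T(y)}{\mu(y)}\le D_n(\mu\|\xi)+\ln2.$$

A second use of Jensen's inequality, applied to (10), gives

$$\sum_{j=1}^n\langle\Delta_j\rangle\le1+6\beta\ln\big(Q\,(2+D_n(\mu\|\xi))\big).$$

Finally, $\beta\le c\kappa$, $\ln Q\le c+\ln\kappa+K(\xi)$, and $\kappa\ge2$. This proves (4), and hence (3). □

## 4. The limits of ideal learning

Could the product $K(G)\ln k$ be replaced by a sum? Could $k$ be replaced by the unrestricted complexity $K(\mu)$? One construction, given in Appendix C, shows that the answer to both questions is no.

**Optimality theorem.** *Suppose that $V$ has at least four words. There is a constant $c$ such that, for all integers $g,h\ge1$, some deterministic source $\mu$ obeys some finite-state grammar $G$, and*

$$K(G)\le cg,\qquad K(\mu)\le cgh,\qquad\sum_{j=1}^\infty\langle\Delta_j\rangle\ge\frac{gh}c.\tag{14}$$

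*Moreover, $\mu$ has a program in the polynomial-time family of length at most $c\,(gh+2^h(h+\log_2g))$. For $g=1$, the grammar is one of two fixed grammars.*

Taking $g=1$ gives a fixed rule on which the errors are unbounded and at least proportional to $K(\mu)$. So the restriction to an effective family in (3) is needed.

Next, let $\gamma$ and $k$ be sufficiently large, and choose

$$h=\lfloor\tfrac12\log_2k\rfloor,\qquad g=\left\lfloor\min\left\{\frac\gamma c,\frac k{2ch}\right\}\right\rfloor\ge1.$$

Then $K(G)\le\gamma$, and the program has length at most $k/2+2c\sqrt k\log_2k\le k$. Also, $gh$ is at least a constant times $\min\{k,\gamma\log k\}$. Together with (3), this determines the worst case over polynomial-time sources $\mu_p$ and grammars $G$ that they obey:

$$\sup_{l(p)\le k,\;K(G)\le\gamma}\ \sum_{j=1}^\infty\langle\Delta_j\rangle=\Theta\big(\min\{k,\;\gamma\log k\}\big).\tag{15}$$

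This holds for every universal $\lambda$, with constants independent of both $\gamma$ and $k$.

## 5. The poverty of the stimulus, rule by rule

### 5.1. Implications for particular constructions

Arguments from the poverty of the stimulus usually concern one construction, and Hsu and Chater (2010) estimate the data needed for a construction from its own description length. The bound (3) gives a guarantee in this spirit for a learner that is modeling everything else at the same time. The expected average probability of violating a rule $G$ is at most $\varepsilon$ after $O(K(G)\log k/\varepsilon)$ words. The corresponding figure from (2) is $O(K(\mu)/\varepsilon)$.

The guarantee holds simultaneously for all decidable rules that the speakers obey, and it assumes neither independence nor stationarity. Since $V$ may be infinite, its elements can also be whole sentences. In that case (3) bounds the expected number of ungrammatical sentences that the learner would propose.

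### 5.2. Sources that are not computable

Consider a finite-order Markov chain on a finite vocabulary, with arbitrary real transition probabilities. Such a source is in general uncomputable, so (2) does not apply. Take $\xi$ to be a mixture, over all orders, of Laplace's rule of succession applied in each context. The standard redundancy bound for this rule gives $D_n(\mu\|\xi)=O(\log n)$. By (4), the expected number of violations of any fixed rule obeyed by the chain is $O(\log\log n)$.

The source may also be concentrated on one text with initial segment $y$. Then $D_n(\mu\|\xi)=-\ln\xi(y)$. For a fixed rule and a fixed reference model, the errors are therefore at most logarithmic in the *compressed* length of the text. The uniform model on a finite vocabulary gives $O(K(G)\log n)$ for $n\ge2$, where we use $A(y)\le n$ if $K(G)>n$. This special case improves the bound of Bauwens and Kuznetsov quoted in the Introduction.

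### 5.3. Open questions

We have not determined the best constants in (15), and they would matter in any numerical application to children. Our proof also requires that the input never violate the rule. It would be useful to know what replaces (3) when speakers make occasional mistakes.

## 6. Conclusion

An ideal learner can acquire a grammatical restriction at much less cost than it takes to model the speakers. For time-bounded sources, its expected number of overgeneralizations over an infinite corpus is at most proportional to the complexity of the restriction times the logarithm of the size of the source. Together with the linear bound of Chater and Vitányi, this gives the exact worst-case order.

## Appendix A. Proof of the maximal lemma

Let $S$ be an upper bound on the stages $s(y)$. Only stages $s\le S$ are considered. For an infinite sequence $\omega$, put $T_s(\omega)=1+\sum_{x\sqsubset\omega}f_s(x)$.

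Call $x$ an *$(s,t)$-crossing* if $T_s(x)\le t<T_s(x)+f_s(x)$. Only finitely many strings are crossings, since $\lambda_S$ has finite support. Crossings have two properties.

First, they move earlier as the stage increases:

$$\text{if $x$ is an $(s,t)$-crossing, $x'$ is an $(s',t)$-crossing, and $x\sqsubset x'$, then $s'<s$.}\tag{A.1}$$

Indeed, $s'\ge s$ would give $T_{s'}(x')\ge T_s(x)+f_s(x)>t$.

Second, for an $(s,t)$-crossing $x$,

$$\int_{[x]}(T_s-t)_+\,d\xi\le\sum_{z\sqsupseteq x}u_s(z)\le\lambda_s^+(x).\tag{A.2}$$

The first inequality uses $t\ge T_s(x)$. The second holds because the strings $zw\notin G$ with $x\sqsubseteq z\in G$ form a prefix-free set of proper extensions of $x$.

Let $\theta=(t_1,\rho_1,\ldots,t_m,\rho_m)$, where $1\le t_1<\cdots<t_m$ and all $\rho_i>0$. An $(s,t_m)$-crossing $x$ has exactly one $(s,t_i)$-crossing $x_i\sqsubseteq x$ for each $i$. Say that such an $x$ *passes $\theta$ at stage $s$* if $r_s(x_i)\le\rho_i$ for all $i$. Let $E(\theta)$ be the union of the sets $[x]$ over all $x$ that pass $\theta$ at some stage.

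**Covering lemma.** *Let $\mathcal C$ be a set of pairs $(s,x)$ such that $x$ passes $\theta$ at stage $s$. Let $0\le Z_0\le\cdots\le Z_S$ be measurable functions with $\int_{[x]}Z_s\,d\xi\le\lambda_s^+(x)$ for all $(s,x)\in\mathcal C$. Put*

$$Z(\omega)=\max\{Z_s(\omega):(s,x)\in\mathcal C,\ \omega\in[x]\},$$

*where the empty maximum is 0. Then $\int Z\,d\xi\le\rho_m\,\xi(E(\theta))$.*

*Proof.* Consider the strings $x$ that occur in $\mathcal C$ and have no proper prefix that does. Their sets $[x]$ are disjoint subsets of $E(\theta)$, and $Z$ vanishes outside them. For such an $x$, take the largest $s$ with $(s,x)\in\mathcal C$. By (A.1), every $(s',x')\in\mathcal C$ with $x'\sqsupseteq x$ has $s'\le s$. Thus $Z\le Z_s$ on $[x]$, and

$$\int_{[x]}Z\,d\xi\le\lambda_s^+(x)=r_s(x)\xi(x)\le\rho_m\xi(x).$$

Summing over these $x$ proves the lemma. □

On sequences $\theta$ with $m$ pairs, use the measure $d\theta=\prod_i\rho_i^{-1}\pi_{t_i}(d\rho_i)\,dt_i$, and define

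$$I_m=\int\rho_m\,\xi(E(\theta))\,d\theta.$$

All integrands are nonnegative, so the order of integration may be changed freely. We show that $I_m\le1$ for all $m\ge1$. Since $E(t,\rho)\subseteq\{T_S>t\}$,

$$I_1\le\int_1^\infty\xi(T_S>t)\,dt=\sum_xu_S(x)\le1.$$

For the induction, apply the covering lemma to all pairs that pass $\theta$, with $Z_s=(T_s-t_m)_+$. Its hypothesis is (A.2). Suppose that $t>t_m$ and $\omega\in E(\theta,t,\rho)$. Then, at some stage $s$, a prefix of $\omega$ passes $\theta$ and $T_s(\omega)>t$. Hence $Z(\omega)>t-t_m$. Consequently,

$$\int_{t_m}^\infty\!\int\xi(E(\theta,t,\rho))\,\pi_t(d\rho)\,dt\le\int Z\,d\xi\le\rho_m\,\xi(E(\theta)).$$

Integrating over $\theta$ gives $I_{m+1}\le I_m$.

Now let $Y(\theta)$ consist of those $y\in Y$ that have a proper prefix passing $\theta$ at stage $s(y)$. Expand the $m$th power of the integral defining $B_{s(y)}(y)$, order its $m$ variables, and use (6). This gives

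$$\frac{B_{s(y)}(y)^m}{m!}=\int\mathbf 1[y\in Y(\theta)]\,d\theta.\tag{A.3}$$

Apply the covering lemma again. This time let $Z_s$ equal $\lambda_s(y)/\xi(y)$ on $[y]$ for each $y\in Y$, and 0 elsewhere. Let $\mathcal C$ consist of the passing pairs $(s,x)$ in which $x$ is a proper prefix of a member of $Y$. As $Y$ is prefix-free, all its members comparable with such an $x$ properly extend $x$. Hence $\int_{[x]}Z_s\,d\xi\le\lambda_s^+(x)$, as required. For $y\in Y(\theta)$ we have $Z\ge Z_{s(y)}$ on $[y]$, so

$$\sum_{y\in Y(\theta)}\lambda_{s(y)}(y)\le\rho_m\,\xi(E(\theta)).$$

Integrating over $\theta$ and using (A.3),

$$\sum_{y\in Y}\lambda_{s(y)}(y)\frac{B_{s(y)}(y)^m}{m!}\le I_m\le1.$$

For $m=0$ the left side is at most $\sum_{y\in Y}\lambda(y)\le1$. Multiplying by $2^{-m}$ and summing over $m\ge0$ proves (9). □

## Appendix B. Proof of the savings lemma

The argument is a version of the familiar device of setting aside part of a gambler's capital at each new record (see Dawid et al., 2011).

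Let $O_0$ be the set of all infinite sequences. For $j\ge1$, let $O_j$ be the union of the sets $[z]$ with $\lambda(z)>e^j\xi(z)$. These strings $z$ can be enumerated. The minimal ones form a prefix-free set, so $\xi(O_j)\le e^{-j}$. Therefore

$$\sigma(x)=\sum_{j\ge0}\frac{e^j\,\xi([x]\cap O_j)}{(j+1)(j+2)}$$

is an enumerable semimeasure, with $K(\sigma)\le K(\xi)+c$.

Given $z$, $x$ and $R$ as in the lemma, take $j=0$ if $R=1$. Otherwise take the integer $j\ge0$ with $e^j<R\le e^{j+1}$. In the latter case $R\le r(z)\le\lambda(z)/\xi(z)$. So in both cases $[x]\subseteq O_j$. By (1), for every word $w$,

$$\lambda(xw)\ge2^{-K(\xi)-c}\frac{e^j\,\xi(xw)}{(j+1)(j+2)}\ge2^{-K(\xi)-c}\frac{R\,\xi(xw)}{2e\,(1+\ln R)^2}.$$

Sum over $w$ and divide by $\xi(x)$. □

## Appendix C. Proof of the optimality theorem

Following Andreev and Kumok (2014), we play against the enumeration of $\lambda$ and abandon branches that receive too much probability. Their strategy is recursive. Ours follows a fixed schedule and is analyzed by averaging.

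*The construction.* Name four words $\mathsf a,\mathsf b,0,1$, and call the last two *digits*. For a digit $z$, write $\bar z=1-z$. Put

$$N=2^h,\qquad M=(2N)^g,\qquad m_i=(2N)^{g-i},\qquad H=\mathsf a^g\mathsf b\,\mathsf a^h\mathsf b.$$

For each triple of positive integers $(g,h,\ell)$, start a separate process as soon as the enumeration shows that $\lambda(H)>2^{-\ell}$. The process has at most $M$ rounds. In each it places weight $\delta=2^{-\ell-1}/M$ on one text extending $H$.

The processes for a given $(g,h)$ together place weight at most $\lambda(H)$, and the headers $H$ form a prefix-free set. Let $\nu(x)$ be the total weight placed, by all processes, on texts with prefix $x$. Then $\nu$ is an enumerable semimeasure, so $\lambda\ge c_0\nu$ for a constant $c_0>0$ independent of $g$ and $h$.

The rounds of a process are indexed, in lexicographic order, by

$$\tau=(j_1,z_1,\ldots,j_g,z_g),\qquad 1\le j_i\le N,\quad z_i\in\{0,1\}.$$

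The text $y_\tau$ consists of $H$ followed by $g$ sentences. Sentence $i$ consists of $j_i$ *labels* followed by the digit $z_i$, where a label is a string $\mathsf a^q\mathsf b$ with $q\ge0$. For $j\le j_i$, let $x_\tau(i,j)$ be the prefix of $y_\tau$ ending with label $j$ of sentence $i$.

The process keeps a finite list of *discarded* strings, initially empty. In round $\tau$ it does the following.

1. It chooses the labels from left to right, each with the least $q$ for which $x_\tau(i,j)$ is not on the list. It places weight $\delta$ on $y_\tau$. Let $n_\tau(x)$ be the number of rounds $\tau'\le\tau$ with $x\sqsubseteq y_{\tau'}$.

2. Call the round *short* if its labels contain at most $N$ letters $\mathsf a$ in all. If it is not short, the round ends. Otherwise the process searches for a stage $s$ with $\lambda_s(y_\tau)>0$ and
$$\sum_{i=1}^g\sum_{j=1}^{j_i}\frac{\delta\,n_\tau\big(x_\tau(i,j)\,\bar z_i\big)}{\lambda_s(x_\tau(i,j))}<\frac{gh}{2560}.\tag{C.1}$$

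3. If it finds one, it discards every $x=x_\tau(i,j)$ with $\lambda_s(x)>64\delta\,(n_\tau(x)+m_i)$, and the round ends.

Fix $g$ and $h$, and take the least $\ell\ge1$ with $\lambda(H)>2^{-\ell}$. Then $\lambda(H)\le2^{1-\ell}=4M\delta$, and $\ell\le c(g+h)$ by (1). We claim that one of the searches of this process never ends. Suppose instead that all $M$ rounds are completed.

*Few rounds are spoiled.* Let $\mathcal D$ be the set of discarded strings with no discarded proper prefix. For $x\in\mathcal D$, let $i(x)$ be the sentence in which $x$ ends, and let $n(x)$ be the number of rounds whose text extends $x$. No text formed after $x$ is discarded extends $x$. Since $\mathcal D$ is prefix-free, the rule for discarding gives

$$\sum_{x\in\mathcal D}\big(n(x)+m_{i(x)}\big)\le\frac{\lambda(H)}{64\delta}\le\frac M{16}.\tag{C.2}$$

Call a round *good* if no prefix of its text is ever discarded. By (C.2), at most $M/16$ rounds are not good.

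In a good round, a label $\mathsf a^q\mathsf b$ accounts for $q$ members of $\mathcal D$, namely the strings rejected when that label was chosen. Each $x\in\mathcal D$ determines the first $i(x)-1$ pairs of such a round. It is therefore counted at most $2Nm_{i(x)}$ times in all. By (C.2), the labels of all good rounds contain at most $NM/8$ letters $\mathsf a$. So at most $M/8$ good rounds are not short, and all but $3M/16$ rounds are both good and short.

*Some round violates (C.1).* Let $\tau$ be good and short, and let $s$ be the stage found in that round. Take $1\le d<j_i$ and $x=x_\tau(i,j_i-d)$. A round counted by $n_\tau(x)$ shares its first $i-1$ pairs with $\tau$, and its next entry lies between $j_i-d$ and $j_i$. Hence $n_\tau(x)\le2(d+1)m_i$. As $x$ was not discarded,

$$\lambda_s(x)\le64\delta\,(2d+3)\,m_i\le320\,\delta\,d\,m_i.\tag{C.3}$$

Consider the $m_i$ earlier rounds that begin with $(j_1,z_1,\ldots,j_{i-1},z_{i-1},j_i-d,\bar z_i)$. Let $\alpha_{i,d}(\tau)$ be the fraction of them that are good. We use this definition for every $\tau$, setting $\alpha_{i,d}(\tau)=0$ when $d\ge j_i$.

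A good round among them has the same labels as $\tau$, up to label $j_i-d$ of sentence $i$. This follows by induction along the labels: the strings it rejected stay on the list, and the strings it chose never join the list. Its text therefore extends $x\bar z_i$, and $n_\tau(x\bar z_i)\ge m_i\alpha_{i,d}(\tau)$. By (C.3), the left side of (C.1) is at least

$$\sum_{i=1}^g\sum_{d=1}^{N/2}\frac{\alpha_{i,d}(\tau)}{320\,d}.\tag{C.4}$$

The mean of $\alpha_{i,d}$ over all $M$ rounds equals the fraction of rounds that are good and have $j_i\le N-d$. For $d\le N/2$, this is at least $1/2-1/16$. Replacing $\alpha_{i,d}$ by zero on the rounds that are not both good and short lowers the mean by at most $3/16$, leaving at least $1/4$. So, for some good and short round, (C.4) is at least

$$\frac g{1280}\sum_{d=1}^{N/2}\frac1d\ge\frac{gh}{2560}.$$

This contradicts (C.1) and proves the claim.

*The source and the grammar.* Let $\tau$ be the short round whose search never ends. Let $\mu$ produce $y_\tau$ followed by $\mathsf a$ forever. Let $G$ consist of the strings whose $i$th digit, if present, is $z_i$, for each $i\le g$. This grammar is finite-state, $K(G)\le cg$, and $\mu$ obeys it. For $g=1$ there are two such grammars.

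The strings $x_\tau(i,j)$ are distinct prefixes of the corpus, and each $x_\tau(i,j)\bar z_i$ is ungrammatical. Inequality (C.1) fails for all large $s$. Letting $s\to\infty$ and using $\lambda\ge c_0\nu\ge c_0\delta n_\tau$, we obtain

$$\sum_{j=1}^\infty\langle\Delta_j\rangle\ge\sum_{i=1}^g\sum_{j=1}^{j_i}\frac{\lambda(x_\tau(i,j)\bar z_i)}{\lambda(x_\tau(i,j))}\ge\frac{c_0\,gh}{2560}.$$

Given $g,h,\ell$ and $\tau$, we can rerun the process until it forms $y_\tau$. These data take $O(gh)$ bits, so $K(\mu)\le cgh$.

For a fast program, record $g$, $h$ and $\tau$. Also record the position $(i,j)$ of the label containing each of the at most $N$ letters $\mathsf a$. This takes $O(gh+2^h(h+\log_2g))$ bits. A fixed machine writes the $j$th word of the corpus from this record in time polynomial in $j$ and the length of the record. □
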